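# Exact Linear Rates and Conditioning of Bilinearly Coupled Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim, Azizian, Gidel and Mitliagkas proved a linear lower bound for convex-concave games in terms of the spectra of the blocks of the Jacobian. Later work found the order of the optimal iteration complexity, up to unspecified constant factors. We determine the optimal linear rate itself. For two-player zero-sum games with a square bilinear coupling, we characterise it through all six block spectral bounds, both for quadratic losses and for general smooth convex losses. The lower bound holds in finite dimension against arbitrary randomised first-order methods, and stationary methods attain every slower rate. The resulting condition number has a closed form when neither player is strongly convex. We also obtain the exact rate of strongly monotone $n$-player games with pairwise zero-sum bilinear interactions.

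## 1 Introduction

Games in which convex losses interact through a bilinear term appear in imaging, policy evaluation and constrained learning. They also describe smooth convex-concave problems near a solution. First-order methods often solve them with an error in $\mathcal O(\rho^t)$, and the smallest achievable $\rho$ measures the difficulty of a class of games.

For one player this number is known. On $\mu$-strongly convex, $L$-smooth objectives it is $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ for quadratics and $1-\sqrt{\mu/L}$ in general. For two players, Ibrahim et al. (2020) gave an explicit lower bound from games whose diagonal blocks are multiples of the identity. They left open a domino bound involving all the block spectral bounds. Zhang et al. (2022) and Kovalev and Borodich (2024) obtained such bounds and settled their order of magnitude. These results determine the optimal rate only up to raising it to a constant power. *What is the optimal rate of a game, and which condition number expresses it?*

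Our contributions are the following.

1. We characterise the optimal rate $\rho_*$ of two-player games, for quadratic and for smooth losses (Theorem 3). The lower bound needs no span assumption and holds with high probability for randomised methods.
2. We construct, for every $\rho>\rho_*$, a stationary method with rate $\rho$. The rate in the lower bound therefore cannot be improved.
3. We give an explicit condition number that dominates that of Ibrahim et al. and is exact in the absence of strong convexity (Proposition 5).
4. We characterise the optimal rate of $n$-player games by the positivity of one $n\times n$ matrix (Theorem 6).

Section 2 fixes the setting and Section 3 reviews earlier work in that notation. Sections 4 and 5 treat two players and $n$ players. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Bilinearly coupled games

Player $i\in\{1,\dots,n\}$ controls $w_i\in\mathbb R^{d_i}$ and minimises $f_i(w_i)+\sum_{j\ne i}w_i^\top M_{ij}w_j$, where $M_{ji}=-M_{ij}^\top$. The vector field is

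$$v(w)=(\nabla f_i(w_i))_i+Kw,$$

where $K$ is the skew-symmetric matrix with blocks $M_{ij}$ and zero diagonal blocks. For $n=2$ we write $w=(x,y)$ and $M=M_{12}$. The game is then

$$\min_x\max_y\ f_1(x)+x^\top My-f_2(y).$$

### 2.2 Block spectral bounds

Fix $0\le\mu_i\le L_i$ and put $\ell_i=L_i-\mu_i$. In the *smooth class*, $f_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-f_i$ are convex. In the *quadratic class*, each $f_i$ is in addition a polynomial of degree at most two. We consider two types of coupling.

- **Two players.** $M$ is square with singular values in $[\mu_{12},L_{12}]$, where $L_{12}>0$. We assume $\mu_{12}>0$ or $\mu_1\mu_2>0$.
- **$n$ players.** $\|M_{ij}\|\le L_{ij}=L_{ji}$, the dimensions are arbitrary, and every $\mu_i$ is positive.

In both cases there is a unique Nash equilibrium $w^*$, the zero of $v$ (Lemma 7).

### 2.3 First-order methods

**Definition 1.** A method of *width* $W$ proceeds in rounds. In each round it requests up to $W$ gradients of each $f_i$ and up to $W$ products by $K$. The requests, and the output $w^t$ after $t$ rounds, are measurable functions of the answers from previous rounds and of a random seed.

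Evaluating $v$ takes one round of width one. An iteration under the two-step linear span assumption of Ibrahim et al., such as an extragradient step, takes two rounds. We place the initial point at the origin, so the initial error is $\|w^*\|$.

## 3 Background

### 3.1 Existing bounds for min-max problems

The main domino theorem of Ibrahim et al. (2020) gives an infinite-dimensional quadratic game on which $t$ two-step iterations leave a relative error of at least

$$\Big(\frac{\kappa_0-1}{\kappa_0+1}\Big)^{t+1},\qquad \kappa_0=\sqrt{\frac{L_{12}^2+\mu_1\mu_2}{\mu_{12}^2+\mu_1\mu_2}}.\tag{1}$$

Azizian et al. (2020) match it on purely bilinear games. For $\mu_{12}=0$, Zhang et al. (2022) show that deterministic methods need

$$\Omega\Big(\sqrt{L_1/\mu_1+L_2/\mu_2+L_{12}^2/(\mu_1\mu_2)}\ \log(1/\epsilon)\Big)$$

iterations. Kovalev et al. (2022), Thekumparampil et al. (2022) and Jin et al. (2022) attain this order for bilinear coupling.

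The closest work is that of Kovalev and Borodich (2024). They prove lower and upper bounds of the same form, with $\mu_1$ and $\mu_2$ replaced by $\mu_1+\mu_{12}^2/L_2$ and $\mu_2+\mu_{12}^2/L_1$. They also count the three oracles separately and treat rank-deficient couplings. Their bounds match up to universal constants. Their lower bound concerns span methods and assumes, among other things, $L_{12}>18\max(\mu_{12},\sqrt{\mu_1\mu_2})$. Li and Grigas (2026) give a lower bound without strong convexity when $L_{12}\ge\sqrt5\,\mu_{12}$.

Shugart and Altschuler (2025) study sharp constants for quadratic games described by one smoothness and one strong convexity parameter. Podlipnova et al. (2027) settle the order of the complexity for *nonlinear* couplings, which form a strictly harder class. They also give order-optimal randomised lower bounds in the strongly convex case.

### 3.2 Exact rates and lower bound techniques in convex optimisation

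The triple momentum method (Van Scoy et al., 2018) has rate $1-\sqrt{\mu/L}$, which Drori and Taylor (2022) proved optimal. Upadhyaya et al. (2026) extend this rate to composite minimisation. Our non-quadratic hard function is a vector-valued relative of the Drori–Taylor function. We write it as a smoothed maximum with offsets, following Guzmán and Nemirovski (2015), and add a radial term as in Diakonikolas and Guzmán (2020).

Random rotations are the usual tool against randomised methods (Woodworth and Srebro, 2016). Our version resembles the block Krylov reduction of Chewi et al. (2024), which is also used by Dereziński et al. (2026).

Our methods have the structure of Peaceman–Rachford splitting (Lions and Mercier, 1979). Their analysis uses the weighted off-by-one inequality of Lessard et al. (2016). Control-theoretic synthesis has been applied to saddle points by Gramlich et al. (2022) and, through analytic interpolation, to equality constraints by Ozaslan et al. (2025).

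## 4 The Exact Rate of 2-Player Games

### 4.1 Matching bounds with all six block spectral bounds

For a candidate rate $\rho\in(0,1)$, set

$$c=\frac{\rho^{-1}+\rho}2,\qquad s=\frac{\rho^{-1}-\rho}2,\qquad e=\frac{1-\rho}{1+\rho},\qquad \vartheta=\begin{cases}e&\text{(quadratic class)},\\ 1-\rho^2&\text{(smooth class)}.\end{cases}$$

Note that $e\le\vartheta<1$. The *admissible intervals* of player $i$ are the enlargements $[\alpha_i,\delta_i]$ of $[\mu_i,L_i]$ given by

$$\alpha_i=\mu_i-\ell_i\frac{e\theta_i}{1-e\theta_i},\qquad \delta_i=L_i+\ell_i\frac{e}{\theta_i-e},\qquad \theta_i\in(\vartheta,1/\vartheta).\tag{2}$$

**Definition 2.** Let $N=\mu_{12}^2c^2-L_{12}^2s^2$. The rate $\rho$ is *feasible* if, for some admissible intervals,

$$(\alpha_1\delta_2+N)(\delta_1\alpha_2+N)>L_{12}^2s^2(\delta_1-\alpha_1)(\delta_2-\alpha_2)\tag{3}$$

and both factors on the left are positive. Let $\rho_*$ be the infimum of the feasible rates. The *condition number* of the class is

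$$\kappa_*=\frac{1+\rho_*^2}{1-\rho_*^2},\qquad\text{so that}\qquad\rho_*^2=\frac{\kappa_*-1}{\kappa_*+1}.$$

Taking $\theta_i=1$ shows that all $\rho$ close to $1$ are feasible, so $\rho_*<1$.

**Theorem 3.** *Consider the quadratic or the smooth class of two-player games.*

*(a) For all $t,W\ge1$ and $\varepsilon\in(0,1)$, there is a distribution over finite-dimensional games of the class, with $w^*\ne0$, on which every randomised method of width $W$ satisfies*

$$\|w^t-w^*\|\ge(1-\varepsilon)\,\rho_*^t\,\|w^*\|$$

*with probability at least $1-\varepsilon$.*

*(b) For every $\rho>\rho_*$, there are a constant $C$ and a deterministic stationary method with finite memory such that*

$$\|w^t-w^*\|\le C\rho^t\|w^*\|$$

*for all $t$ and all games of the class, in every dimension. Each round uses one gradient per player and two products by $K$. One product suffices when $\mu_{12}=0$.*

Parts (a) and (b) are proved in Appendices B and C. Together they give the following.

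**Corollary 4 (Iteration complexity).** *Let $\rho_*>0$ and $W\ge2$. Let $T(\epsilon)$ be the least number of rounds that guarantees relative error $\epsilon$ with probability $1/2$ on every game of the class. Then*

$$T(\epsilon)\ge\frac{\log(1/\epsilon)}{\log(1/\rho_*)},$$

*and the ratio of the two sides tends to $1$ as $\epsilon\to0$.*

The factor $1/\log(1/\rho_*)$ lies between $\kappa_*-1$ and $\kappa_*$. Where the bounds of Kovalev and Borodich apply, its order of magnitude was known, and the new information is its exact value. Theorem 3 also removes their restrictions on the ratios of the parameters and on the form of the method.

### 4.2 Explicit condition numbers

For $z\ge0$, let $\Phi_z(\kappa)=(z+\mu_{12}^2)\kappa-(z+L_{12}^2)/\kappa$. Let $\bar\kappa$ be the largest solution of

$$\Phi_{\mu_1L_2}(\kappa)\,\Phi_{\mu_2L_1}(\kappa)=(L_1-\mu_1)(L_2-\mu_2)(L_{12}+\mu_{12})^2,\tag{4}$$

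which is a quadratic equation in $\kappa^2$.

**Proposition 5.** *In both classes $\kappa_*\ge\bar\kappa\ge\kappa_0$, and the second inequality is strict when $L_1>\mu_1$ and $L_2>\mu_2$. If $L_i=\mu_i$ for both players, then $\kappa_*=\kappa_0$. If $\mu_1=\mu_2=0$, then, with $L=\sqrt{L_1L_2}$,*

$$\kappa_*=\bar\kappa=\frac{L(L_{12}+\mu_{12})+\sqrt{L^2(L_{12}+\mu_{12})^2+4\mu_{12}^2L_{12}^2}}{2\mu_{12}^2}.\tag{5}$$

The proof is in Appendix D. Since $t$ two-step iterations take $2t$ rounds, Theorem 3(a) replaces $\kappa_0$ by $\kappa_*$ in (1).

The gain can be arbitrarily large. For an orthogonal coupling, $\mu_{12}=L_{12}=1$, we have $\kappa_0=1$ and (1) is vacuous. The lower bounds of Kovalev and Borodich and of Li and Grigas exclude this case. Formula (5) gives $\kappa_*=L+\sqrt{L^2+1}$.

Formula (5) also shows that, without strong convexity, quadratic games have exactly the same optimal rate as smooth ones. In strongly convex minimisation the two rates differ.

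## 5 The Exact Rate of $n$-Player Games

Let $\Lambda=(L_{ij})$, with zero diagonal. Let $\bar\alpha_i$ be the value of $\alpha_i$ at $\theta_i=\vartheta$, that is,

$$\bar\alpha_i(\rho)=\mu_i-\ell_i\frac{(1-\rho)^2}{4\rho}\quad\text{(quadratic)},\qquad \bar\alpha_i(\rho)=\mu_i-\ell_i\frac{(1-\rho)^2}{\rho(2-\rho)}\quad\text{(smooth)}.$$

**Theorem 6.** *For $n$-player games, both parts of Theorem 3 hold, with one product by $K$ per round and with*

$$\rho_*=\inf\Big\{\rho\in(0,1):\ \operatorname{diag}(\bar\alpha_i(\rho))\succ\frac{1-\rho^2}{2\rho}\,\Lambda\Big\}.$$

The proof is in Appendices B.4 and C.3. For $n=1$ we recover the two rates quoted in the introduction. For two smooth players with $\mu_{12}=0$, the optimal rate is the largest solution in $(0,1)$ of

$$\Big(\mu_1-\ell_1\frac{(1-\rho)^2}{\rho(2-\rho)}\Big)\Big(\mu_2-\ell_2\frac{(1-\rho)^2}{\rho(2-\rho)}\Big)=L_{12}^2\Big(\frac{1-\rho^2}{2\rho}\Big)^2.$$

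## 6 Conclusion

The optimal linear rate of a bilinearly coupled two-player game is decided by the scalar inequality (3). At the threshold, its failure produces a hard game. Above the threshold, its validity produces a method.

Several questions remain. When $\mu_{12}>0$, our methods need a square coupling and two products per round, and we have not determined the exact rate for wide couplings or for width one. We also do not know the exact constants when the oracles have different prices or when the coupling is nonlinear.

## References

- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
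- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.
- Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity, 2022.
- D. Gramlich, C. Ebenbauer, C. Scherer. Synthesis of accelerated gradient algorithms for optimization and saddle point problems using Lyapunov functions and LMIs. Systems & Control Letters, 2022.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. ICML, 2020.
- Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT, 2022.
- D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024. Version with A. Gasnikov: ICML, 2025.
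- D. Kovalev, A. Gasnikov, P. Richtárik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. NeurIPS, 2022.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
- M. Li, P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.
- I. Ozaslan, T. Georgiou, M. Jovanović. Automated algorithm design via Nevanlinna-Pick interpolation. arXiv:2509.21416, 2025.
- I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2027.
- H. Shugart, J. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
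- K. Thekumparampil, N. He, S. Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. AISTATS, 2022.
- M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
- B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Systems Letters, 2018.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program., 2022.

## A Basic facts

In the appendices we write $m=\mu_{12}$, $\beta=L_{12}$, $A=(\beta+m)/2$, $B=(\beta-m)/2$ and

$$r_+=mc+\beta s=A/\rho-B\rho,\qquad r_-=mc-\beta s=A\rho-B/\rho.$$

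Thus $N=r_+r_-$. Constants $C$ depend neither on the game nor on its dimension.

**Lemma 7.** *The field $v$ is a bijection, and $\|w-w'\|\le C\|v(w)-v(w')\|$.*

*Proof.* Let $d=w-w'$, $r=v(w)-v(w')$ and $h=r-Kd$. Skew-symmetry gives $\langle h,d\rangle=\langle r,d\rangle$. If all $\mu_i>0$, the inequality follows from strong convexity.

Otherwise $m>0$. Cocoercivity gives $\|h\|^2\le\bar L\langle h,d\rangle$ with $\bar L=\max_iL_i$. Hence

$$m\|d\|\le\|Kd\|\le\|r\|+\sqrt{\bar L\|r\|\|d\|},$$

and the inequality follows again. So $v$ is injective with closed image. The image is open by invariance of domain. ∎

**A quadratic form for each interval.** For a given player and a pair of vectors $(x,g)$, put $\xi=g-\mu x$ and $\eta=Lx-g$. Define

$$P=\xi+\theta\eta,\qquad Q=\xi-\theta\eta,\qquad \Pi_\theta(x,g)=\|P\|^2-\rho^2\|Q\|^2.$$

Factoring the difference of squares gives

$$\Pi_\theta(x,g)=-(1+\rho)^2(1-e\theta)(\theta-e)\,\langle g-\alpha x,\,g-\delta x\rangle.\tag{6}$$

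Expanding it gives

$$\Pi_\theta/\theta=(1-\rho^2)\big(\|\xi\|^2/\theta+\theta\|\eta\|^2\big)+2(1+\rho^2)\langle\xi,\eta\rangle.\tag{7}$$

In particular, $\Pi_\theta/\theta$ is convex in $\theta>0$.

**The four corners.** Let $\Delta_i=\delta_i-\alpha_i$ and

$$E_{00}=\alpha_1\alpha_2+N,\quad E_{01}=\alpha_1\delta_2+N,\quad E_{10}=\delta_1\alpha_2+N,\quad E_{11}=\delta_1\delta_2+N.$$

Since $E_{00}E_{11}-E_{01}E_{10}=N\Delta_1\Delta_2$, we have

$$E_{00}E_{11}-m^2c^2\Delta_1\Delta_2=E_{01}E_{10}-\beta^2s^2\Delta_1\Delta_2.\tag{8}$$

If the intervals witness feasibility, both sides are positive and $E_{11}\ge E_{01}>0$. All four corners are then positive, so $pp'+N>0$ on $[\alpha_1,\delta_1]\times[\alpha_2,\delta_2]$. In particular, $\mu_1\mu_2+N>0$ at every feasible rate.

## B Proofs of the lower bounds

There is nothing to prove if $\rho_*=0$. Throughout this appendix, $\rho=\rho_*>0$.

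### B.1 The domino argument for randomised methods

Let $\mathcal X$ be the Euclidean space of lists of $4\times D$ matrices, indexed by *levels* $0,\dots,J$. Fix a unit vector $\mathbf u\in\mathbb R^D$. For $x\in\mathbb R^4$, let $[x]_j\in\mathcal X$ equal $\rho^jx\mathbf u^\top$ at level $j$ and zero elsewhere. Put $\bar x=\sum_{j=0}^J[x]_j$.

We write $z\approx z'$ if $z-z'=[d]_0+O(\rho^J)$ for some $d\in\mathbb R^4$, with a constant independent of $J$ and $D$.

Given a subspace $\mathcal U\subset\mathbb R^D$, let $\mathcal V_k\subset\mathcal X$ consist of the elements whose rows at all levels $\ge k$ lie in $\mathcal U$. Call $\mathcal U$ *$\zeta$-blind* if the projection of $\mathbf u$ on $\mathcal U$ has norm at most $\zeta$.

A map on $\mathcal X$ is *domino* if there is $\zeta>0$, independent of $D$, such that it sends $\mathcal V_k$ into $\mathcal V_{k+1}$ for all $k\ge0$ and all $\zeta$-blind $\mathcal U$. A linear map that only forms combinations of rows from equal or adjacent levels is domino.

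**Lemma 8.** *Let $w_1,\dots,w_n\in\mathbb R^4$ be not all zero. Suppose that for all $J,D\ge1$ the class contains a game on $\mathcal X^n$ in which all $\nabla f_i$ and $M_{ij}$ are domino and every block of $v(\bar w)$ is $\approx0$. Then the conclusion of Theorem 3(a) holds.*

*Proof.* Add to each $f_i$ a linear term supported on level $0$, so that $v(\bar w)=O(\rho^J)$. The gradients remain domino. By Lemma 7, the equilibrium is $\bar w+O(\rho^J)$.

Draw independent Haar orthogonal maps $O_i$ of $\mathcal X$. Present the game with losses $f_i\circ O_i$ and couplings $O_i^\top M_{ij}O_j$, which belongs to the class. Fix the seed of the method.

We sample each $O_i$ gradually, keeping a subspace on which it has been revealed. Given the past, $O_i$ is uniform among the orthogonal maps that extend the revealed part. Each round has two stages.

1. For every vector $q$ submitted in block $i$, reveal $O_iq$. If $q$ is outside the revealed subspace, the new image direction is uniform in the orthogonal complement of the revealed image. Generate it by projecting and normalising a fresh standard Gaussian element of $\mathcal X$.
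2. Compute each answer $z$ of the unrotated game, and reveal $O_i^\top z$ using independent randomness.

Treat the output as one more submitted vector. At all times, the revealed image is spanned by the Gaussians used so far and by the unrotated answers.

At most $n(2Wt+1)$ Gaussians are needed. Draw them in advance, and let $\mathcal U$ be the span of all their rows. By rotational invariance, the squared projection of $\mathbf u$ on $\mathcal U$ has mean at most $4(J+1)n(2Wt+1)/D$. For any $\zeta>0$, Markov's inequality therefore makes $\mathcal U$ $\zeta$-blind with probability at least $1-\varepsilon$ once $D$ is large.

Take $\zeta$ small enough for all the domino maps, and work on this event. The Gaussians lie in $\mathcal V_0$. By induction, the revealed images lie in $\mathcal V_k$ after $k$ rounds. Thus $O_iw_i^t\in\mathcal V_t$, and

$$\sum_i\|O_iw_i^t-\bar w_i\|^2\ge(1-\zeta^2)\sum_{j=t}^J\rho^{2j}\sum_i\|w_i\|^2.$$

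The right side divided by $\|\bar w\|^2$ tends to $(1-\zeta^2)\rho^{2t}$ as $J\to\infty$. Choose $J$ large, then $\zeta$ small, then $D$ large. ∎

### B.2 Hard losses for one player

Call $(x,g)\in\mathbb R^4\times\mathbb R^4$ *compatible* with a player if $\Pi_\theta(x,g)\ge0$ for all $\theta\in(\vartheta,1/\vartheta)$.

**Lemma 9.** *If $(x,g)$ is compatible, the class contains a loss $f$ on $\mathcal X$ such that $\nabla f$ is domino and $\nabla f(\bar x)\approx\bar g$.*

*Proof.* By (6), $x=0$ forces $g=0$, and $\ell=0$ forces $g=\mu x$. In these cases take $f=\frac\mu2\|\cdot\|^2$. Assume from now on that $\ell>0$ and $x\neq0$.

**Case 1: $\Pi_\theta\ge0$ for all $\theta\in(e,1/e)$.** This covers the quadratic class. We construct a linear gradient, so we may normalise $\|x\|=1$.

Put $\hat g=(\xi-\eta)/\ell$, so that $g=\frac{L+\mu}2x+\frac\ell2\hat g$. Write $\hat g=px+p'x'$, with $x'\perp x$ a unit vector and $p'\ge0$. With $\gamma=(1-\theta)/(1+\theta)$, the hypothesis reads

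$$\|x+\gamma\hat g\|\ge\rho\|\hat g+\gamma x\|\qquad(|\gamma|<\rho).$$

Substituting $\gamma=\rho\tan(\varphi/2)$ gives

$$p^2+p'^2\le c^2+s^2+2s\,\frac{c+p\sin\varphi}{\cos\varphi}\qquad(|\varphi|<\pi/2).$$

The infimum of the fraction is $-\infty$ if $|p|>c$, and $\sqrt{c^2-p^2}$ otherwise. Hence $|p|\le c$, and $p'=\tau(s+\sqrt{c^2-p^2})$ for some $\tau\in[0,1]$.

In the basis $(x,x')$, define

$$R=\frac1c\begin{pmatrix}p&\tau\sqrt{c^2-p^2}\\ \tau\sqrt{c^2-p^2}&-p\end{pmatrix},\qquad R'=\begin{pmatrix}0&-\tau\\ \tau&0\end{pmatrix},\qquad T=\frac{R+R'}2,$$

and extend these maps by zero to $\mathbb R^4$. Define a symmetric operator on $\mathcal X$ by $(Sz)_j=Tz_{j-1}+T^\top z_{j+1}$, with $z_{-1}=z_{J+1}=0$.

If $\tau$ is replaced by $\pm1$, then $T^2=0$ and $TT^\top+T^\top T\preceq I$, so $S^2\preceq I$. Since $S$ is affine in $\tau$, we get $\|S\|\le1$ for our value of $\tau$ too. Moreover,

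$$(T/\rho+\rho T^\top)x=(cR+sR')x=\hat g.$$

The quadratic form with Hessian $\frac{L+\mu}2I+\frac\ell2S$ therefore has the required properties.

In the smooth class, suppose that $\vartheta\|\eta\|<\|\xi\|<\|\eta\|/\vartheta$. Then (7) attains its minimum over all $\theta>0$ at the admissible value $\|\xi\|/\|\eta\|$, so Case 1 applies. Two cases remain.

**Case 2: smooth class, $\|\xi\|\le\vartheta\|\eta\|$.** Let $d=(\xi-\vartheta\eta)/2$. Using $\vartheta=1-\rho^2$,

$$\langle d,\xi-d\rangle=\tfrac14(\|\xi\|^2-\vartheta^2\|\eta\|^2)\le0,\qquad \langle d,\xi-d\rangle+\langle\xi-\vartheta d,\eta\rangle=\frac{\Pi_\vartheta}{4\vartheta}\ge0.\tag{9}$$

For $0\le j\le J$, let $\xi^j=\sum_{i<j}[\xi]_i+[d]_j$. Let $C_0>0$, independent of $J$ and $D$, bound $\|\bar\eta\|$ and all $\|\xi^j\|$. With $\epsilon=\rho^{2J}/J$, define

$$h(y)=\max\Big\{\max_{0\le j\le J}\big(\langle\xi^j,y-\bar\eta\rangle-j\epsilon\big),\ 2C_0(\|y\|-2C_0)\Big\},$$

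$$\phi(z)=\min_y\Big\{h(y)+\tfrac12\|z-y\|^2\Big\},\qquad f(z)=\frac\mu2\|z\|^2+\frac{\phi(\ell z)}\ell.$$

The Moreau envelope $\phi$ is convex and $1$-smooth, so $f$ is in the class. Its gradient is $\nabla\phi(z)=z-y\in\partial h(y)$, where $y$ is the minimiser.

*The gradient at $\bar x$.* For $z=\xi^J+\bar\eta$, the affine piece of index $J$ gives

$$h(y)+\tfrac12\|z-y\|^2\ge\tfrac12\|\xi^J\|^2+\tfrac12\|y-\bar\eta\|^2-J\epsilon.$$

The left side equals $\frac12\|\xi^J\|^2$ at $y=\bar\eta$, so the minimiser is within $\sqrt2\rho^J$ of $\bar\eta$. Since $\ell\bar x=\bar\xi+\bar\eta$ and $\bar\xi=\xi^J+O(\rho^J)$, we obtain

$$\nabla f(\bar x)=\mu\bar x+\bar\xi+O(\rho^J)=\bar g+O(\rho^J).$$

*The domino property.* Let $z\in\mathcal V_k$. The radial piece of $h$ is inactive at $0$, so wherever it is active its gradient is a positive multiple of $y$. The inclusion $z-y\in\partial h(y)$ therefore gives

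$$y=z'-\sum_i\omega_i\xi^i.$$

Here $z'$ is a multiple of $z$, $\omega_i\ge0$, $\sum_i\omega_i\le1$, and $\omega_i>0$ only for active pieces. It suffices to show that $\omega_j=0$ for all $j>k$.

Suppose that the largest index $j$ with $\omega_j>0$ exceeds $k$. Since an affine piece is active, $\|y\|\le5C_0$ and $\|z'\|\le6C_0$. The vector

$$\chi=\xi^j-\xi^{j-1}=[\xi-d]_{j-1}+[d]_j$$

is supported on levels $\ge k$. Blindness gives $\langle\chi,z'\rangle\le12C_0^2\zeta$. Furthermore,

$$\langle\chi,\bar\eta\rangle=\rho^{2j-2}\langle\xi-\vartheta d,\eta\rangle,\qquad \langle\chi,\xi^i\rangle\ge\rho^{2j-2}\langle d,\xi-d\rangle\quad(i\le j).$$

Indeed, $\langle\chi,\xi^i\rangle$ vanishes for $i<j-1$, equals the stated nonpositive bound for $i=j-1$, and exceeds it by $\|\chi\|^2$ for $i=j$. Comparing the active piece $j$ with piece $j-1$ and using (9), we get

$$\epsilon\le\langle\chi,y-\bar\eta\rangle\le12C_0^2\zeta.$$

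This is impossible for $\zeta<\epsilon/(12C_0^2)$.

**Case 3: smooth class, $\|\eta\|\le\vartheta\|\xi\|$.** Expression (7) is invariant under $(\xi,\eta,\theta)\mapsto(\eta,\xi,1/\theta)$. Build $\phi$ as in Case 2 with $\xi$ and $\eta$ exchanged, and take $f(z)=\frac L2\|z\|^2-\phi(\ell z)/\ell$. ∎

### B.3 Proof of Theorem 3(a)

The feasible set is open, so $\rho=\rho_*$ is not feasible. By Appendix A and continuity, $\mu_1\mu_2+N\ge0$.

Split $\mathbb R^4=\mathbb R^2\oplus\mathbb R^2$. For $x=(x_+,x_-)$ and $y=(y_+,y_-)$, put

$$g_1=-(r_+y_+,\ r_-y_-),\qquad g_2=(r_-x_+,\ r_+x_-).$$

**Claim.** *For some $(x,y)\neq0$, the pairs $(x,g_1)$ and $(y,g_2)$ are compatible with players $1$ and $2$ respectively.*

Suppose not, and normalise $\|x\|^2+\|y\|^2=1$. The quantities (7) of both players are linear in the Gram matrices of $(x_+,y_+)$ and $(x_-,y_-)$. These range over all pairs of positive semidefinite $2\times2$ matrices of total trace one, which is a compact convex set.

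At each point of this set, one of the quantities is negative for some admissible $\theta$. By compactness, finitely many values of $\theta$ suffice. By the minimax theorem, one convex combination of these finitely many quantities is negative on the whole set. By convexity in $\theta$, we may replace the values of $\theta$ of each player by their weighted mean.

Using (6), we obtain admissible intervals and weights $\omega_1,\omega_2\ge0$ such that, for both signs and all *scalar* pairs $(x,y)\ne0$,

$$\omega_1(r_\pm y+\alpha_1x)(r_\pm y+\delta_1x)+\omega_2(r_\mp x-\alpha_2y)(r_\mp x-\delta_2y)>0.\tag{10}$$

If $pp'+N=0$ for some $p\in[\alpha_1,\delta_1]$ and $p'\in[\alpha_2,\delta_2]$, then $(x,y)=(r_+,-p)$ makes both terms of (10) nonpositive for the upper sign. So $pp'+N$ does not vanish on this rectangle. It is nonnegative at $(\mu_1,\mu_2)$, hence positive throughout. Thus $E_{01},E_{10}>0$.

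Both forms in (10) have negative discriminant. After expansion, this says

$$\omega_1^2r_\pm^2\Delta_1^2+\omega_2^2r_\mp^2\Delta_2^2<\omega_1\omega_2\,(4E_{01}E_{10}+2N\Delta_1\Delta_2).$$

In particular $\omega_1\omega_2>0$. Add the two inequalities and use $\omega_1^2\Delta_1^2+\omega_2^2\Delta_2^2\ge2\omega_1\omega_2\Delta_1\Delta_2$. This gives

$$4E_{01}E_{10}>(r_+-r_-)^2\Delta_1\Delta_2=4\beta^2s^2\Delta_1\Delta_2.$$

So $\rho$ is feasible, a contradiction. The claim follows.

It remains to construct the coupling. Each level $j$ has two halves $(j,\pm)$ of two rows each. Let $U$ be the orthogonal map of $\mathcal X$ that moves these halves along the cycle

$$(0,+)\to(1,+)\to\dots\to(J,+)\to(J,-)\to\dots\to(0,-)\to(0,+).$$

Set $M=AU-BU^\top$. Its singular values lie in $[A-B,A+B]=[m,\beta]$, and both $M$ and $M^\top$ are domino.

Away from levels $0$ and $J$, the map $U$ multiplies the two halves of $\bar y$ by $1/\rho$ and $\rho$, and $U^\top$ does the opposite. Hence $M\bar y\approx-\bar g_1$, and likewise $M^\top\bar x\approx\bar g_2$.

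Take $f_1,f_2$ from Lemma 9. Both blocks of $v(\bar x,\bar y)$ are then $\approx0$, and Lemma 8 applies. ∎

### B.4 Proof of the lower bound in Theorem 6

At $\rho=\rho_*$, the matrix $\operatorname{diag}(\bar\alpha_i)-s\Lambda$ has a null vector $u\ne0$. Let $w_i=u_ix$, where $x=(x_+,0)$ is a unit vector of $\mathbb R^4$.

Take $M_{ij}=L_{ij}(U^\top-U)/2$. These couplings are domino and satisfy $M_{ji}=-M_{ij}^\top$ and $\|M_{ij}\|\le L_{ij}$. Moreover,

$$\sum_jM_{ij}\bar w_j\approx-s\sum_jL_{ij}\bar w_j=-\bar\alpha_i\bar w_i.$$

The number $\bar\alpha_i$ belongs to every admissible interval of player $i$. By (6), the pair $(w_i,\bar\alpha_iw_i)$ is compatible. Lemmas 9 and 8 finish the proof. ∎

## C Proofs of the upper bounds

It suffices to treat a rate $\rho$ that is feasible, or that satisfies the matrix inequality of Theorem 6. Both conditions are strict, so we may increase the $L_i$ slightly and assume $\ell_i>0$. A tilde denotes the difference between a quantity and its value at the equilibrium.

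### C.1 Using the gradients

Fix a player and an admissible $\theta$, and choose

$$(\gamma,\gamma')=\begin{cases}\big(-\frac{1-\theta}{1+\theta},\ \frac{1-\theta}{1+\theta}\big)&\text{in the quadratic class},\\ (0,\ 1-\theta)&\text{in the smooth class if }\theta\le1,\\ (1-1/\theta,\ 0)&\text{in the smooth class if }\theta>1.\end{cases}$$

In each case $\theta=(1-\gamma')/(1-\gamma)$. For query points $q^{-1}=0,q^0,q^1,\dots$, put $\xi^k=\nabla f(q^k)-\mu q^k$, $\eta^k=Lq^k-\nabla f(q^k)$ and

$$\hat\xi^k=\frac{\xi^k-\gamma\xi^{k-1}}{1-\gamma},\qquad \hat\eta^k=\frac{\eta^k-\gamma'\eta^{k-1}}{1-\gamma'}.$$

Given an input $P^k$, query the point $q^k$ below and return $Q^{k+1}$:

$$q^k=\frac{(1-\gamma)P^k+\gamma\xi^{k-1}+\gamma'\eta^{k-1}}\ell,\qquad Q^{k+1}=\hat\xi^k-\theta\hat\eta^k.\tag{11}$$

Set $Q^0=0$. Since $\xi^k+\eta^k=\ell q^k$, this query ensures $\hat\xi^k+\theta\hat\eta^k=P^k$. The equilibrium values of $P$ and $Q$ are those of the pair $(w_i^*,\nabla f_i(w_i^*))$.

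**Lemma 10.** *For any inputs and any $t$,*

$$\sum_{k=0}^t\rho^{-2k}\big(\|\tilde P^k\|^2-\rho^2\|\tilde Q^k\|^2\big)\ge-C\|w^*\|^2.$$

*Proof.* We first find numbers $0\le V_k\le\langle\tilde\xi^k,\tilde\eta^k\rangle$ such that

$$\langle\tilde\xi^k-\gamma\tilde\xi^{k-1},\ \tilde\eta^k-\gamma'\tilde\eta^{k-1}\rangle\ge V_k-\rho^2V_{k-1}.\tag{12}$$

For a quadratic with Hessian $S$, take $V_k=\langle\tilde\xi^k,\tilde\eta^k\rangle$. The matrix $(S-\mu I)(LI-S)$ is symmetric and positive semidefinite. Hence $V_k\ge0$, and the cross terms in (12) cancel. The left side equals $V_k-\gamma^2V_{k-1}$, and $|\gamma|\le\rho$.

For a smooth loss and $\theta\le1$, let $\phi=f-\frac\mu2\|\cdot\|^2$ and $H=\ell\phi-\frac12\|\nabla\phi\|^2$. The standard inequality

$$\phi(q')\ge\phi(q)+\langle\nabla\phi(q),q'-q\rangle+\frac1{2\ell}\|\nabla\phi(q')-\nabla\phi(q)\|^2$$

is equivalent to $H(q')-H(q)\ge\langle\xi(q),\eta(q')-\eta(q)\rangle$. Therefore $V_k=H(q^k)-H(w_i^*)-\langle\xi^*,\tilde\eta^k\rangle$ satisfies

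$$0\le V_k\le\langle\tilde\xi^k,\tilde\eta^k\rangle,\qquad V_k-V_{k-1}\le\langle\tilde\xi^k,\tilde\eta^k-\tilde\eta^{k-1}\rangle.$$

Combining the two upper bounds with weights $1-\gamma'$ and $\gamma'\le\rho^2$ gives (12). For $\theta>1$, use $\phi=\frac L2\|\cdot\|^2-f$, which exchanges $\xi$ and $\eta$.

Now $\|\tilde P^k\|^2-\|\tilde Q^{k+1}\|^2$ equals $4/(1-\gamma)^2$ times the left side of (12). Multiply by $\rho^{-2k}$ and sum over $0\le k\le t$. The sum telescopes, and the only unfavourable boundary terms are multiples of $V_{-1}$ and $\|\tilde Q^0\|^2$. Both are at most $C\|w^*\|^2$, because $\nabla f_i(w_i^*)=-(Kw^*)_i$. ∎

### C.2 The method

Fix admissible intervals. A *coupling filter* consists of linear forms $a_i,b_i$ on $\mathbb R^2$, independent of the game, and a power series $\Gamma(\lambda)=\sum_j\Gamma_j\lambda^j$ with real matrix coefficients depending on $K$. We apply the forms blockwise to pairs of vectors, and require the following.

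- **(F1)** $|a_i(1,p)|<|b_i(1,p)|$ for all $p\in[\alpha_i,\delta_i]$.
- **(F2)** $\Gamma$ is analytic with $\|\Gamma(\lambda)\|\le1$ for $|\lambda|<1$, and $\Gamma_0=\operatorname{diag}(\pi_iI)$ for scalars $\pi_i$ independent of the game.
- **(F3)** $\Gamma(\rho)\,a(w,-Kw)=b(w,-Kw)$ for all $w$.

At step $k\ge0$, the method determines $(w^k,g^k)$ from the linear equations

$$Q_i(w_i^k,g_i^k)=Q_i^k,\qquad b(w^k,g^k)=\sum_{j=0}^k\rho^j\Gamma_j\,a(w^{k-j},g^{k-j}).\tag{13}$$

It then performs (11) for each player, with input $P_i^k=P_i(w_i^k,g_i^k)$.

**Lemma 11.** *Equations (13) form one invertible $2\times2$ scalar system per player, and $\|w^k-w^*\|\le C\rho^k\|w^*\|$.*

*Proof.* We use the strict S-lemma. It states that if a quadratic form $\Pi$ takes a positive value, and a quadratic form $F$ is positive on $\{\Pi\ge0\}\setminus\{0\}$, then $F-\omega\Pi$ is positive definite for some $\omega\ge0$.

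By (6), the set $\{\Pi_{\theta_i}\ge0\}\subset\mathbb R^2$ consists of the multiples of $(1,p)$ with $p\in[\alpha_i,\delta_i]$. So (F1) provides $\omega_i\ge0$ and $\epsilon>0$ with

$$b_i^2-a_i^2-\omega_i\Pi_{\theta_i}\ge\epsilon(x^2+g^2).\tag{14}$$

If $Q_i=0$ and $b_i=\pi_ia_i$, the left side is nonpositive, since $|\pi_i|\le1$. Then $(x,g)=0$, which proves invertibility.

Write $a^k=a(w^k,g^k)$ and $b^k=b(w^k,g^k)$, and set both to zero for $k<0$. Let $g^*=-Kw^*$. By (F3), for every $k\in\mathbb Z$,

$$\rho^{-k}\tilde b^k=\sum_{j\ge0}\Gamma_j\,\rho^{-(k-j)}\tilde a^{k-j}.$$

By (F2) and Parseval's identity, this causal convolution is a contraction on square-summable sequences indexed by $k\le t$. The negative times contribute at most $C\|w^*\|^2$. Hence

$$\sum_{k=0}^t\rho^{-2k}\big(\|\tilde b^k\|^2-\|\tilde a^k\|^2\big)\le C\|w^*\|^2.$$

Apply (14) coordinatewise to $(\tilde w_i^k,\tilde g_i^k)$, sum with weights $\rho^{-2k}$, and use Lemma 10. We obtain $\sum_{k=0}^t\rho^{-2k}\|\tilde w^k\|^2\le C\|w^*\|^2$ for all $t$. ∎

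**Cost of a step.** Both filters below have the form $\Gamma=\mathcal N\mathcal D^{-1}$, where $\mathcal N$ and $\mathcal D$ are polynomials in $\lambda$ and $\mathcal D(0)$ is a nonzero scalar. Their coefficients are combinations of $I$, $K$ and $K^2$ with known blockwise scalings. The matrix $K$ occurs only in degrees $\ge1$, and $K^2$ only in degrees $\ge2$.

The convolution in (13) is then computed by the finite recursions

$$\sum_j\rho^j\mathcal D_ju^{k-j}=a^k,\qquad b^k=\sum_j\rho^j\mathcal N_ju^{k-j},$$

with $u^k=0$ for $k<0$. Up to the scalings, step $k$ requests $Ku^k$, $K(Ku^{k-1})$ and the gradients in (11), all in one round. The second product is unnecessary if $K^2$ does not occur. One preliminary round supplies the gradients at $q^{-1}=0$, which only changes $C$.

### C.3 A filter for $n$ players, and for $\mu_{12}=0$

Suppose that $\operatorname{diag}(\bar\alpha_i)\succ s\Lambda$. Choose $0<\alpha_i'<\bar\alpha_i$ with $\operatorname{diag}(\alpha_i')\succ s\Lambda$. Then choose admissible intervals with $\alpha_i>\alpha_i'$.

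Let $G=\operatorname{diag}(\alpha_i'I)$ and $\hat K=sG^{-1/2}KG^{-1/2}$. The norm of $\hat K$ is at most that of the nonnegative symmetric matrix $(sL_{ij}/\sqrt{\alpha_i'\alpha_j'})$. By Perron–Frobenius, the latter norm is its largest eigenvalue, which is below $1$. Define

$$a_i=\frac{\alpha_i'x-\rho sg}{\sqrt{\alpha_i'}},\qquad b_i=-\frac{\rho^2\alpha_i'x+\rho sg}{\sqrt{\alpha_i'}},\qquad \Gamma(\lambda)=\lambda(\hat K-\lambda I)(I+\lambda\hat K)^{-1}.$$

- We have $b_i^2-a_i^2=(1-\rho^4)\,x(g-\alpha_i'x)$, which gives (F1).
- The matrix $\hat K$ is normal, with imaginary eigenvalues $z$ of modulus below $1$. Each $(z-\lambda)/(1+\lambda z)=(z-\lambda)/(1-\bar z\lambda)$ has modulus at most $1$ on the disc. Also $\Gamma_0=0$, so (F2) holds.
- For $g=-Kw$, we have $a=(I+\rho\hat K)G^{1/2}w$ and $b=\rho(\hat K-\rho I)G^{1/2}w$. This is (F3).

This completes the proof of Theorem 6.

For two players with $m=0$, feasibility gives $E_{01}>0$ and $E_{00}>0$. Hence $\alpha_1>0$ and $\alpha_1\alpha_2>\beta^2s^2$. Since $\bar\alpha_i\ge\alpha_i$, the construction applies and proves Theorem 3(b) in this case. ∎

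### C.4 A filter for $\mu_{12}>0$

**Step 1: the linear forms.** Start from intervals that witness feasibility, and move all four endpoints outwards at unit speed. The corner $E_{01}$ eventually becomes negative, so there is a first, positive time at which (3) is an equality.

From now on, $\alpha_i,\delta_i,\Delta_i$ and the corners refer to these larger intervals. Their interiors contain the admissible intervals. By continuity $E_{01},E_{10}>0$. By (8) and $m>0$, also $E_{00},E_{11}>0$. Put $h_{jk}=\sqrt{E_{jk}}$ and

$$\Sigma_0=h_{00}h_{11}+h_{01}h_{10},\qquad \Sigma_1=h_{10}h_{11}+h_{00}h_{01},\qquad \Sigma_2=h_{01}h_{11}+h_{00}h_{10}.$$

Both sides of (8) vanish, so $\Sigma_0=r_+\sqrt{\Delta_1\Delta_2}$. Define

$$p_1=\frac{h_{10}h_{11}\alpha_1+h_{00}h_{01}\delta_1}{\Sigma_1},\qquad p_2=\frac{h_{01}h_{11}\alpha_2+h_{00}h_{10}\delta_2}{\Sigma_2},$$

$$\tau_1=\frac{\Delta_1\Sigma_2}{\Sigma_0\Sigma_1},\qquad \tau_2=\frac{\Delta_2\Sigma_1}{\Sigma_0\Sigma_2}.$$

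Then $\tau_1\tau_2=r_+^{-2}$. Direct substitution gives $p_2\alpha_1+N=h_{00}h_{01}\Sigma_0/\Sigma_2$ and $p_2\delta_1+N=h_{10}h_{11}\Sigma_0/\Sigma_2$, and symmetrically for player 2. Writing $i'=3-i$, we get

$$\tau_i(p_{i'}\alpha_i+N)=p_i-\alpha_i>0,\qquad \tau_i(p_{i'}\delta_i+N)=\delta_i-p_i>0.\tag{15}$$

Thus $p\mapsto\tau_i(p_{i'}p+N)$ is the chord of $|p-p_i|$ over $[\alpha_i,\delta_i]$, and it lies strictly above $|p-p_i|$ in the interior. Property (F1) follows for

$$a_i=(p_ix-g)/\sqrt{\tau_i},\qquad b_i=-\sqrt{\tau_i}\,(p_{i'}g+Nx).$$

By (15), the slopes $\psi_i=\tau_ip_{i'}$ satisfy $|\psi_i|<1$, and $p_1p_2+N>0$. Hence

$$\chi_0:=\psi_1\psi_2=p_1p_2/r_+^2\in(-r_-/r_+,\,1).$$

**Step 2: the series.** The expression $(\nu-\rho^2)/(1-\nu\rho^2)$ increases from $-r_-/r_+$ to $1$ as $\nu$ goes from $B/A$ to $1$. Choose $\nu\in(B/A,1)$ at which it equals $\chi_0$. Set

$$\chi(\lambda)=\frac{\nu-\lambda^2}{1-\nu\lambda^2},\qquad r_+(\lambda)=\frac A\lambda-B\lambda,\qquad r_-(\lambda)=A\lambda-\frac B\lambda,$$

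$$u=\psi_1\frac{1-\psi_2^2}{1-\chi_0^2},\qquad u'=\psi_2\frac{1-\psi_1^2}{1-\chi_0^2},\qquad \Psi(\lambda)=\operatorname{diag}\big((u+u'\chi)I,\ (u'+u\chi)I\big).$$

Then $\Psi(\rho)=\operatorname{diag}(\psi_1I,\psi_2I)$, and

$$|u|+|u'|=\frac{|\psi_1|+|\psi_2|}{1+|\psi_1\psi_2|}\le1.$$

Let $H=-K^2=\operatorname{diag}(MM^\top,M^\top M)$. With all functions evaluated at $\lambda$, define

$$\Gamma(\lambda)=\big[\Psi\,(H-r_+r_-I)+(\chi r_++r_-)K\big]\,(H+\chi r_+^2I)^{-1}.$$

Expansion shows that

$$\chi r_++r_-=\frac{(\nu A-B)(1-\lambda^4)}{\lambda(1-\nu\lambda^2)}.\tag{16}$$

Multiplying the numerator and denominator of $\Gamma$ by $\lambda^2(1-\nu\lambda^2)$ gives polynomials of the form required in C.2. We have $\mathcal D(0)=\nu A^2I$ and $\Gamma_0=\frac B{\nu A}\Psi(0)$.

**Step 3: property (F3).** Let $z_1=p_1x+My$ and $z_2=p_2y-M^\top x$. Expanding both sides verifies

$$(MM^\top+p_1p_2)(p_2My-Nx)=p_2(MM^\top-N)z_1+(p_1p_2+N)Mz_2,$$

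$$(M^\top M+p_1p_2)(-p_1M^\top x-Ny)=p_1(M^\top M-N)z_2-(p_1p_2+N)M^\top z_1.$$

For $g=-Kw$ we have $z_i=\sqrt{\tau_i}\,a_i$. Multiply the $i$-th identity by $\sqrt{\tau_i}$, and use $\sqrt{\tau_1\tau_2}\,(p_1p_2+N)=\chi_0r_++r_-$. This gives (F3), because $H+p_1p_2I$ is invertible by the next step.

**Step 4: no poles in the disc.** The singular value decomposition of the square matrix $M$ splits $\Gamma$ orthogonally into $2\times2$ blocks. In each block,

$$H=\sigma^2I,\qquad K=\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix},\qquad\sigma\in[m,\beta].$$

Write $\sigma^2+\chi r_+^2=(\sigma^2-r_+r_-)+r_+(\chi r_++r_-)$ and use (16). This gives

$$\frac{\lambda^2(\sigma^2+\chi r_+^2)}{1-\lambda^4}=\frac{\sigma^2-m^2}4\,\frac{1+\lambda^2}{1-\lambda^2}+\frac{\beta^2-\sigma^2}4\,\frac{1-\lambda^2}{1+\lambda^2}+(\nu A-B)\,\frac{A-B\lambda^2}{1-\nu\lambda^2}.$$

For $|\lambda|<1$, the first two terms have nonnegative real part. The third has positive real part, since

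$$\operatorname{Re}\big[(A-B\lambda^2)(1-\nu\bar\lambda^2)\big]\ge(A-B|\lambda|^2)(1-\nu|\lambda|^2)>0.$$

So $\mathcal D(\lambda)$ is invertible on the open disc.

**Step 5: the norm bound.** On $|\lambda|=1$ we have $r_-=\overline{r_+}$ and $\chi=\omega^2$ for some $|\omega|=1$. Put $z=\omega r_+$, $X=\sigma^2-|z|^2$ and $Y=2\sigma\operatorname{Re}z$. Then $X^2+Y^2=|\sigma^2+z^2|^2$.

If $(u,u')$ is replaced by $(\pm1,0)$, the block of $\Gamma$ becomes

$$\frac1{\sigma^2+z^2}\begin{pmatrix}1&0\\0&\omega\end{pmatrix}\begin{pmatrix}\pm X&Y\\-Y&\pm X\end{pmatrix}\begin{pmatrix}1&0\\0&\omega\end{pmatrix},$$

which is unitary wherever it is defined. The same holds for $(0,\pm1)$, with $\operatorname{diag}(\omega,1)$ as the outer factors. Since $|u|+|u'|\le1$, the actual block is a convex combination of these four unitary matrices.

Thus the rational function $\Gamma$ has norm at most $1$ at all but finitely many points of the circle, and so has no pole there. The maximum principle gives (F2). Lemma 11 completes the proof of Theorem 3(b). ∎

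## D Proof of Proposition 5

For $\rho\in(0,1)$, put $\kappa=c/s$, which increases with $\rho$. Since $c^2-s^2=1$, we have $\Phi_z(\kappa)=(z+N)/(sc)$. We also use

$$c=\frac{1+e^2}{1-e^2},\qquad s=\frac{2e}{1-e^2}.$$

**The bound $\kappa_*\ge\bar\kappa$.** Let $\rho$ be feasible, and put $u_i=e\theta_i$ and $u_i'=e/\theta_i$. Define $F_{jk}$ by multiplying $E_{jk}$, for each player $i$, by $1-u_i$ if the corner uses $\alpha_i$ and by $1-u_i'$ if it uses $\delta_i$.

By (2), $(1-u_i)\alpha_i=\mu_i-u_iL_i$ and $(1-u_i')\delta_i=L_i-u_i'\mu_i$. Solving for $\mu_i$ and $L_i$ gives

$$(1-e^2)^2(\mu_1L_2+N)=F_{01}+u_1u_2'F_{10}+u_2'F_{00}+u_1F_{11},$$

$$(1-e^2)^2(\mu_2L_1+N)=F_{10}+u_1'u_2F_{01}+u_2F_{11}+u_1'F_{00}.$$

All terms are positive. By Cauchy–Schwarz, the geometric mean of the right sides is at least

$$(1+e^2)\sqrt{F_{01}F_{10}}+2e\sqrt{F_{00}F_{11}}.$$

Now use (3), (8) and $(1-u_i)(1-u_i')\Delta_i=(1-e^2)\ell_i$. We obtain

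$$\sqrt{(\mu_1L_2+N)(\mu_2L_1+N)}>(\beta+m)\,sc\,\sqrt{\ell_1\ell_2}.$$

So both factors on the left of (4) are positive at $\kappa$, and their product exceeds the right side. Both factors increase with $\kappa$, hence $\kappa>\bar\kappa$.

**Comparison with $\kappa_0$.** The positive zero of $\Phi_z$ is nonincreasing in $z$, and that of $\Phi_{\mu_1\mu_2}$ is $\kappa_0$. If $\ell_1\ell_2=0$, then $\min(\mu_1L_2,\mu_2L_1)=\mu_1\mu_2$, so $\bar\kappa=\kappa_0$.

If $\ell_1\ell_2>0$, then $\bar\kappa>1$. At $\bar\kappa$ we have $\Phi_{L_1L_2}\ge\Phi_{\mu_1L_2}>0$ and

$$\Phi_{\mu_1\mu_2}\Phi_{L_1L_2}=\Phi_{\mu_1L_2}\Phi_{\mu_2L_1}+\frac{N\ell_1\ell_2}{s^2c^2}=\ell_1\ell_2\,(m\bar\kappa+\beta/\bar\kappa)^2>0.$$

Hence $\Phi_{\mu_1\mu_2}(\bar\kappa)>0$, that is, $\bar\kappa>\kappa_0$.

If $\ell_1=\ell_2=0$, feasibility means $\mu_1\mu_2+N>0$, so $\kappa_*=\kappa_0$.

**The case $\mu_1=\mu_2=0$.** The largest solution of (4) satisfies $m^2\kappa-\beta^2/\kappa=L(\beta+m)$, which gives the expression in (5). If $L=0$, feasibility means $N>0$, and the claim follows.

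Let $L>0$ and $\kappa\ge\bar\kappa$, so that $N>0$. Put $X=N/L$, $Y=\sqrt{X^2+N}$ and $\theta_1=\theta_2=X/Y$. Substitution gives

$$F_{01}=F_{10}=(1-e^2)L\,(cX-sY).$$

If $X/Y$ is admissible, then $\rho$ is therefore feasible as soon as $cX-sY>\beta s$.

For fixed $\rho$, the function $X\mapsto cX-s\sqrt{X^2+N}$ is increasing. It equals $\beta s$ at $X_0=(\beta+m)sc$, where the square root is $mc^2+\beta s^2$. For $\kappa>\bar\kappa$ we have $N/L>X_0$, so the inequality holds.

It remains to check admissibility. At $\kappa=\bar\kappa>1$,

$$1>\frac XY=\frac{(\beta+m)\kappa}{m\kappa^2+\beta}>\frac2{\kappa+1}=1-\rho^2\ge\vartheta.$$

The second strict inequality is equivalent to $(\beta-m)\kappa^2+(\beta+m)\kappa>2\beta$, which holds for $\kappa>1$. By continuity, every $\kappa$ slightly above $\bar\kappa$ corresponds to a feasible rate in both classes. Thus $\kappa_*=\bar\kappa$. ∎
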